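# Iterated 2-Factor Transformations for Degenerate Solutions of Finite Multiplicity

Claude

*Autonomous unpublished manuscript*

The 2-factor transformation replaces a system $G(w)=0$ having a degenerate solution $w^*$ by the system $G(w)+G'(w)h=0$, where $G'(w^*)h=0$. Brezhneva, Evtushenko, and Tret'yakov [1] apply it once, under assumptions that make the new system nondegenerate. This paper asks what happens when those assumptions fail and the transformation is repeated. We prove that, for a smooth system and a solution of finite multiplicity, every nonzero kernel direction lowers the multiplicity, except for finitely many lengths of $h$. Hence the process ends with a nondegenerate system of the original size. For polynomial and quasipolynomial systems and random kernel vectors, we also find a sharp bound on the number of steps that does not involve the multiplicity. For $N$ quadratic equations, $N$ steps suffice, although the multiplicity may be $2^N$. As an application, the second-order sufficient condition in [1] is replaced, for smooth data, by the finiteness of a Milnor number.

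Earlier approaches are of two kinds. Factor-methods [1, 13] and the two-step method of [9] assume that an operator built from higher derivatives is nonsingular. Deflation methods need only finite multiplicity, but they append equations [6], or both equations and unknowns [3, 10]. Their number of steps is bounded by the multiplicity [10] or by the depth of the solution [3, 6], both of which can be exponential in $N$. Nondegenerate square systems can also be assembled from derivatives of $G$ by using different differential operators for different equations [2, 12]. The process studied here applies one scalar operator to the whole system. It preserves the number of equations and unknowns, does not raise degrees, and takes gradients to gradients. Since the old equations are discarded, it is not evident that it makes any progress.

As in the general convergence theorem of [1], the constant vectors $h$ are exact kernel vectors at $w^*$. Our bounds therefore count transformations and do not estimate the cost of computing $w^*$. We also give a version with vector fields, which uses only discrete information about $w^*$. For that version, only the bound in terms of the multiplicity is proved.

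We start from the problem

$$\min f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m,\qquad x\in\mathbb R^n, \tag{1}$$

and Evtushenko's modified Lagrange function [4]

$$\mathcal L_E(w)=f(x)+\frac12\sum_{i=1}^m\lambda_i^2g_i(x),\qquad w=(x,\lambda)\in\mathbb R^N,\quad N=n+m. \tag{2}$$

A Kuhn–Tucker point of (1), with multipliers $(\lambda_i^*)^2/2$, gives a solution $w^*=(x^*,\lambda^*)$ of the system

$$G(w)=0 \tag{3}$$

with $G=\nabla\mathcal L_E$. Until we return to problem (1), $G:\mathbb R^N\to\mathbb R^N$ is an arbitrary mapping of class $C^\infty$ near a solution $w^*$ of (3). For a vector or a vector field $h$, write $\partial_hG=G'h$.

**Definition 1.** *A 2-factor sequence for $G$ at $w^*$ is a sequence*

$$G_0=G,\qquad G_{k+1}=G_k+\partial_{h_{k+1}}G_k,\qquad h_{k+1}\in\operatorname{Ker}G_k'(w^*). \tag{4}$$

*It is called random if the conditional distribution of each $h_{k+1}$, given the preceding vectors, has a density on $\operatorname{Ker}G_k'(w^*)$. If this kernel is trivial, then $h_{k+1}=0$.*

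Every $G_k$ vanishes at $w^*$. Once $G_k'(w^*)$ is nonsingular, Newton's method

$$w^{j+1}=w^j-[G_k'(w^j)]^{-1}G_k(w^j),\qquad j=0,1,\dots, \tag{5}$$

started sufficiently close to $w^*$ converges and satisfies

$$\|w^{j+1}-w^*\|\le\alpha\|w^j-w^*\|^2 \tag{6}$$

with a constant $\alpha$. For $k=1$, this is the 2-factor-method of [1].

Let $R$ be the ring of real formal power series in $w-w^*$, let $\mathfrak m$ be its maximal ideal, and let $(G)$ be the ideal generated by the Taylor series of the components of $G$.

**Definition 2.** *The multiplicity of the solution $w^*$ is $\mu(G)=\dim R/(G)$.*

The equality $\mu(G)=1$ means that $G'(w^*)$ is nonsingular. For analytic $G$, the multiplicity is finite if and only if $w^*$ is isolated among the complex solutions. We will use the following standard property of an ideal $J\subset R$:

$$\dim R/(J+\mathfrak m^{s+1})\le s\quad\Longrightarrow\quad\mathfrak m^s\subset J. \tag{7}$$

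Indeed, two consecutive ideals among $J+\mathfrak m^j$, $0\le j\le s+1$, must coincide, and Nakayama's lemma applies.

**Theorem 1.** *Let $G\in C^\infty$, $G(w^*)=0$, and $\mu(G)<\infty$. Let $h(w)$ be a smooth vector field with $0\ne h(w^*)\in\operatorname{Ker}G'(w^*)$, and let $A(w)$ be a smooth $N\times N$ matrix function. Then the mapping*

$$\Phi_t=G+t(\partial_hG+AG)$$

*vanishes at $w^*$, and $\mu(\Phi_t)<\mu(G)$ for all but finitely many $t\in\mathbb R$.*

*In particular, sequence (4) reaches a nonsingular matrix $G_k'(w^*)$ with $k\le\mu(G)-1$, whichever nonzero kernel directions are used, provided that at each step the length of the vector avoids a finite set.*

The proof uses the classical idea that a translation moves the centroid of a cluster of zeros. The mapping $G+t\partial_hG$ agrees to first order with a translate of $G$, so the whole cluster cannot stay at $w^*$. For gradients of analytic functions, the decrease can also be deduced from the Lê–Saito–Teissier criterion for constancy of the Milnor number (see [8]).

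**Proof.** Assume that $w^*=0$, and put $\mu=\mu(G)$, $J=(G)$, and $B=R/\mathfrak m^{\mu+1}$. By (7), $\mathfrak m^\mu\subset J$. Consider the linear operator

$$M_t:B^N\to B,\qquad M_ta=a^\top\Phi_t .$$

The image of $M_0$ has codimension $\mu$. Since $M_t$ is affine in $t$, its rank takes its largest value for all but finitely many $t$. If this value exceeds $\operatorname{rank}M_0$, then for these $t$

$$\dim R/\big((\Phi_t)+\mathfrak m^{\mu+1}\big)<\mu,$$

and (7) gives $\mu(\Phi_t)<\mu$. It remains to exclude the possibility that $\operatorname{rank}M_t\le\operatorname{rank}M_0$ for all $t$.

Suppose that this is the case. Let $b=(b_1,\dots,b_\mu)^\top$ be a column of polynomials forming a basis of $R/J$, and let $S$ be a complement of $\operatorname{Ker}M_0$ in $B^N$. The operator

$$\mathbb R^\mu\oplus S\to B,\qquad (u,a)\mapsto u^\top b+M_ta,$$

is invertible at $t=0$, hence for small $t$. The assumption on the rank then gives $M_tS=\operatorname{Im}M_t$. Thus $b$ remains a basis of the algebra $B/\operatorname{Im}M_t$.

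Choose a linear form $\ell(w)$ with $\ell(h(0))=1$. Inverting the operator above, we obtain

$$\ell b\equiv C(t)b+E(t)\Phi_t\pmod{\mathfrak m^{\mu+1}}. \tag{8}$$

Here $C(t)$ is a real $\mu\times\mu$ matrix, $E(t)$ is a $\mu\times N$ matrix of polynomials in $w$ of degree at most $\mu$, and both depend smoothly on $t$. The matrix $C(t)$ represents multiplication by the nilpotent element $\ell$ of $B/\operatorname{Im}M_t$. Therefore, $\operatorname{tr}C(t)=0$ for all small $t$.

Write $C$, $\dot C$, and $E$ for the values at $t=0$. Differentiating (8) in $t$ and reducing modulo $J$ gives

$$0\equiv\dot Cb+E\,\partial_hG\pmod J. \tag{9}$$

Next, set $t=0$ in (8) and apply $\partial_h$. Since $\partial_h\mathfrak m^{\mu+1}\subset\mathfrak m^\mu\subset J$, we get

$$(\partial_h\ell)b+\ell\,\partial_hb\equiv C\,\partial_hb+E\,\partial_hG\pmod J. \tag{10}$$

Define real matrices $P$ and $U$ by $\partial_hb\equiv Pb$ and $(\partial_h\ell)b\equiv Ub$ modulo $J$. Then $\ell\,\partial_hb\equiv PCb$, and (9) and (10) yield

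$$U+PC=CP-\dot C .$$

Taking traces, we find that $\operatorname{tr}U=0$. However, $\partial_h\ell\in1+\mathfrak m$, so $U$ is the sum of the identity and a nilpotent matrix, and $\operatorname{tr}U=\mu$. This contradiction proves the first assertion. The second follows by applying it repeatedly with constant $h$ and $A=0$. ■

The bound $\mu(G)-1$ is attained for $N=1$. In several variables, the process can be exponentially faster. Suppose that the components of $G$ are quasipolynomials, that is, real-valued finite sums of terms $p(w)e^{a^\top w}$ with polynomial $p$ and $a\in\mathbb C^N$. Let $V(G)$ be the complex linear span of the mapping $G$ and all its partial derivatives of all orders. This space is finite-dimensional.

**Theorem 2.** *Let $G\not\equiv0$ be a quasipolynomial mapping with $G(w^*)=0$. Put $\rho=\dim V(G)$, and let $c=\dim\operatorname{Ker}G'(w^*)\ge1$. Then a random 2-factor sequence has the following properties with probability one.*

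*(a) If $\mu(G)<\infty$, then $G_k'(w^*)$ is nonsingular for every*

$$k\ge\rho-N-c. \tag{11}$$

*(b) Whether or not $\mu(G)$ is finite, for every $k\ge\rho-2$ the solutions of $G_k(w)=0$ near $w^*$ form an analytic manifold with tangent space $\operatorname{Ker}G_k'(w^*)$. Its dimension is at most the dimension at $w^*$ of the set of complex solutions of (3).*

Assertion (b) is a counterpart of the stabilization of deflation on isosingular sets [7]. It concerns the transformed system, whose solutions other than $w^*$ need not solve (3).

For the proof, assume that $w^*=0$ and regard the elements of $V(G)$ as entire mappings of $\mathbb C^N$. Put

$$W=\{F\in V(G):F(0)=0\},\qquad K(F)=\operatorname{Ker}F'(0)\subset\mathbb C^N .$$

For an irreducible algebraic set $Z\subset W$, let $Z^\circ$ be the set of its smooth points at which $\dim K(F)$ takes its least value on $Z$. This is a nonempty Zariski open subset of $Z$, so it is also dense in the Euclidean topology. The spaces $K(F)$ form a holomorphic vector bundle over $Z^\circ$.

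**Lemma 1.** *Suppose that $F+\partial_hF\in Z$ for all $F\in Z^\circ$ and $h\in K(F)$. Then the zeros of each $F\in Z^\circ$ form, near the origin, a complex manifold with tangent space $K(F)$. If $F$ is real, its real zeros near the origin form a real analytic manifold of the same dimension.*

**Proof.** Fix $F_0\in Z^\circ$ and $h\in K(F_0)$. Choose a local holomorphic section $\eta(F)\in K(F)$ with $\eta(F_0)=h$. The line $F+t\,\partial_{\eta(F)}F$ lies in $Z$, so the vector field $F\mapsto\partial_{\eta(F)}F$ is tangent to $Z^\circ$. Let $F_s\in Z^\circ$ be its trajectory from $F_0$, and put

$$\gamma(s)=\int_0^s\eta(F_\sigma)\,d\sigma .$$

By the chain rule, $\frac{d}{ds}F_s(w-\gamma(s))=0$ for every $w$. Hence $F_s(w-\gamma(s))=F_0(w)$. Taking $w=\gamma(s)$ and recalling that $F_s\in W$, we obtain

$$F_0(\gamma(s))=0,\qquad\gamma(0)=0,\qquad\gamma'(0)=h. \tag{12}$$

Now select $\operatorname{rank}F_0'(0)$ components of $F_0$ with independent gradients at the origin. They define a manifold $Y$ with tangent space $K(F_0)$, and $Y$ contains all nearby zeros of $F_0$. Suppose that another component does not vanish identically on $Y$ near the origin. In local coordinates on $Y$, its lowest-order homogeneous part is a nonzero form on $K(F_0)$. By (12), this form vanishes at every $h\in K(F_0)$, which is impossible. Thus the zero set coincides with $Y$. If $F_0$ is real, then $Y$ is given by real equations with independent gradients, and the last assertion follows. ■

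**Proof of Theorem 2.** We first parametrize the sequence by polynomial mappings $\Gamma_k:\mathbb C^{p_k}\to W$ that take real parameters to real mappings. Let $p_0=0$ and $\Gamma_0=G$. Given $\Gamma_k$, choose a real polynomial matrix $H_k(\theta)$ whose columns form a basis of the kernel of $\Gamma_k(\theta)'(0)$ over the field $\mathbb R(\theta)$. For $\theta$ outside a proper algebraic subset, these columns form a basis of $K(\Gamma_k(\theta))$. Set

$$\Gamma_{k+1}(\theta,y)=\Gamma_k(\theta)+\partial_{H_k(\theta)y}\Gamma_k(\theta).$$

The real points of a proper algebraic subset have measure zero. By induction, therefore, $G_k=\Gamma_k(\theta_k)$ almost surely, where the random vector $\theta_k\in\mathbb R^{p_k}$ has a density.

Let $Z_k$ be the Zariski closure of $\{s\Gamma_k(\theta):s\in\mathbb C,\ \theta\in\mathbb C^{p_k}\}$. It is an irreducible cone, and setting $y=0$ shows that $Z_k\subset Z_{k+1}$. The set $Z_k^\circ$ is invariant under multiplication by nonzero scalars. Hence there is a nonempty Zariski open set $\Theta_k$ on which $\Gamma_k(\theta)\in Z_k^\circ$ and the columns of $H_k(\theta)$ form a basis of $K(\Gamma_k(\theta))$. In particular,

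$$G_k\in Z_k^\circ\quad\text{almost surely}. \tag{13}$$

We claim that

$$Z_{k+1}\ \text{is the Zariski closure of}\ \{F+\partial_hF:\ F\in Z_k^\circ,\ h\in K(F)\}. \tag{14}$$

The set $\Omega=\{s\Gamma_k(\theta):s\ne0,\ \theta\in\Theta_k\}$ is constructible and Zariski dense in $Z_k$. It is therefore dense in $Z_k^\circ$ in the Euclidean topology. The mappings $F+\partial_hF$ with $F\in\Omega$ and $h\in K(F)$ are precisely the mappings $s\Gamma_{k+1}(\theta,y)$ with $s\ne0$ and $\theta\in\Theta_k$, and these form a Zariski dense subset of $Z_{k+1}$. Since $K(F)$ depends continuously on $F\in Z_k^\circ$, the inclusion $F+\partial_hF\in Z_{k+1}$ extends from $\Omega$ to $Z_k^\circ$. This proves (14).

A strict inclusion of irreducible algebraic sets raises the dimension. Hence there is a first index $\kappa$ with $Z_{\kappa+1}=Z_\kappa$. By (14), $Z_k=Z_\kappa$ for all $k\ge\kappa$, and $Z_\kappa$ satisfies the hypothesis of Lemma 1. In view of (13), the conclusion of that lemma holds almost surely for all $G_k$ with $k\ge\kappa$.

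For a holomorphic mapping $\pi$ of complex spaces, the function $p\mapsto\dim_p\pi^{-1}(\pi(p))$ is upper semicontinuous [5, Chap. 3]. Apply this to the projection of $\{(F,w)\in W\times\mathbb C^N:F(w)=0\}$ to $W$ at the point $(G,0)$. Since $G$ is a limit of elements of $Z_\kappa^\circ$, we find that

$$\dim K(F)=\dim_0F^{-1}(0)\le\dim_0G^{-1}(0) \tag{15}$$

for some, and hence for all, $F\in Z_\kappa^\circ$. Some derivative of $G$ does not vanish at the origin, so $\dim W\le\rho-1$. Since $\dim Z_0=1$, we have $\kappa\le\rho-2$. This proves (b).

Now let $\mu(G)<\infty$. Then the right-hand side of (15) is zero, so $G_k'(0)$ is almost surely nonsingular for $k\ge\kappa$. It remains to sharpen the bound on $\kappa$.

Fewer than $N$ equations cannot have an isolated zero in $\mathbb C^N$, so the components of $G$ are linearly independent. The values at the origin of the derivatives of $G$ therefore span $\mathbb C^N$, and $\dim W=\rho-N$.

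The set $Z_1$ is the linear space $\mathbb CG+\{\partial_hG:h\in K(G)\}$. A relation $\partial_hG=\beta G$ with $h\ne0$ would give $G(sh)=e^{\beta s}G(0)=0$ for all $s$, whereas the origin is an isolated zero. Hence $\dim Z_1=1+c$. In particular, $\kappa\ge1$, and

$$\rho-N\ge\dim Z_\kappa\ge(1+c)+(\kappa-1).$$

This proves (a). ■

**Corollary.** *Let $w^*$ be a solution of finite multiplicity with $c=\dim\operatorname{Ker}G'(w^*)\ge1$. With probability one, a random 2-factor sequence becomes nondegenerate after at most*

*(i) $N+1-c$ steps if $G$ is quadratic;*

*(ii) $\binom{N+d-1}{d-1}-c$ steps if $G$ is polynomial of degree at most $d$;*

*(iii) $q-N-c$ steps if $G(w)=\sum_{j=1}^q b_je^{a_j^\top w}$ with constant vectors $a_j$ and $b_j$.*

Indeed, in case (ii), there are $\binom{N+d-1}{d-1}$ derivatives of order less than $d$, and the remaining ones lie in the $N$-dimensional space of constant mappings. Case (i) corresponds to $d=2$. In case (iii), $\rho\le q$. In logarithmic coordinates, case (iii) covers positive solutions of polynomial systems with $q$ monomials, whatever their degrees.

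The next result shows that (11) is attained for all $N$ and $c$, even if the vectors $h_k$ are chosen in the best possible way.

**Theorem 3.** *Let $1\le c\le N$, $r=N+1-c$, and $d_1,\dots,d_r\ge2$. For the mapping*

$$G(w)=\big(w_1^{d_1}-w_2,\ \dots,\ w_{r-1}^{d_{r-1}}-w_r,\ w_r^{d_r},\ w_{r+1}^2,\ \dots,\ w_N^2\big)^\top \tag{16}$$

*and $w^*=0$, we have $\dim\operatorname{Ker}G'(0)=c$, $\mu(G)=2^{c-1}d_1\cdots d_r$, and*

$$\rho-N-c=\sum_{i=1}^r(d_i-1).$$

*No 2-factor sequence becomes nondegenerate in fewer steps. In particular, bound (i) of the corollary cannot be improved.*

**Proof.** The kernel dimension is read from (16), and the multiplicity is found by eliminating $w_2,\dots,w_r$. Put $T_i=\sum_{j\le i}(d_j-1)$. All mixed derivatives of $G$ vanish, so

$$\rho\le1+\sum_{i=1}^rd_i+2(c-1),\qquad\text{that is,}\qquad\rho-N-c\le T_r .$$

Consider any sequence (4), and denote the $i$th coordinate of $h_j$ by $h_{j,i}$. The matrix $G_k'(0)$ is upper triangular. For $i\le r$, its $i$th diagonal entry is

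$$a_{i,k}=d_i!\;e_{d_i-1}(h_{1,i},\dots,h_{k,i}),$$

where $e_l$ is the elementary symmetric polynomial of degree $l$. For $i<r$, the kernel condition in (4) gives $h_{k+1,i+1}=a_{i,k}h_{k+1,i}$.

We show by induction on $i$ that $a_{i,k}=0$ for $k<T_i$. For $i=1$, the symmetric polynomial has fewer arguments than its degree. If the assertion holds for some $i<r$, then $h_{j,i+1}=0$ for $j\le T_i$. Thus, for $k<T_{i+1}$, fewer than $d_{i+1}-1$ of the numbers $h_{1,i+1},\dots,h_{k,i+1}$ are nonzero, and $a_{i+1,k}=0$.

Consequently, $G_k'(0)$ is singular for $k<T_r$. Theorem 2(a) now gives $\rho-N-c\ge T_r$. ■

For $c=1$ and $d_1=\dots=d_N=2$, system (16) has multiplicity $2^N$ and is regularized in $N$ steps. The deflation of [10], which also solves for the kernel vectors, takes exactly $\mu-1=2^N-1$ steps on this system [11].

We return to problem (1), with $f,g_i\in C^\infty$. Let $x^*$ be a local solution, and let $I=\{i:g_i(x^*)=0\}$. Assume the constraint regularity condition (CRC): the vectors $\nabla g_i(x^*)$, $i\in I$, are linearly independent. Let $w^*=(x^*,\lambda^*)$ be a corresponding critical point of (2), and put $I_0=\{i\in I:\lambda_i^*=0\}$.

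For the first step, take the vector $h_1$ used in [1]. Its coordinates corresponding to $\lambda_i$, $i\in I_0$, equal one, and its other coordinates equal zero. It lies in $\operatorname{Ker}\nabla^2\mathcal L_E(w^*)$, since the corresponding columns of this matrix vanish. Then $G_1=\nabla\mathcal L_1$, where

$$\mathcal L_1(w)=\mathcal L_E(w)+\sum_{i\in I_0}\lambda_ig_i(x). \tag{17}$$

Let $\mu_0$ be the Milnor number at $x^*$ of the restriction of $f$ to the manifold $X_I=\{x:g_i(x)=0,\ i\in I\}$. In other words, $\mu_0$ is the multiplicity of the zero of the gradient of this restriction in local coordinates. If $X_I$ has dimension zero, then $\mu_0=1$.

**Lemma 2.** *Under the CRC, $\mu(\nabla\mathcal L_1)=\mu_0$.*

**Proof.** The ideal generated by the partial derivatives of a function does not depend on the local coordinates. For $i\notin I$, it contains $\lambda_ig_i(x)$, and hence $\lambda_i$. These variables and the corresponding terms of $\mathcal L_1$ can therefore be dropped.

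For $i\in I$, let $v_i$ be the coefficient of $g_i$ in (17). It equals $\lambda_i+\lambda_i^2/2$ for $i\in I_0$ and $\lambda_i^2/2$ otherwise. In both cases, $dv_i/d\lambda_i\ne0$ at $\lambda_i^*$, so $v_i$ can replace $\lambda_i$ as a coordinate. By the CRC, there are coordinates $(y,z)$ centered at $x^*$ with $z_i=g_i(x)$, $i\in I$. The function becomes $f(y,z)+v^\top z$, with partial derivatives $f_y$, $f_z+v$, and $z$. Eliminating $z$ and $v$ identifies the quotient ring with $\mathbb R[[y]]/(f_y(y,0))$, whose dimension is $\mu_0$. ■

The second-order sufficient condition of [1] makes the Hessian of $f|_{X_I}$ at $x^*$ positive definite, so that $\mu_0=1$. If $\mu_0>1$, we continue with

$$\mathcal L_{k+1}(w)=\mathcal L_k(w)+t_k\,\xi_k(w)^\top\nabla\mathcal L_k(w),\qquad k=1,2,\dots, \tag{18}$$

where $\xi_k$ is a kernel field of the kind used for deflation in [6]. To define it, take a nonsingular submatrix of $\nabla^2\mathcal L_k(w^*)$ of maximal size, with row set $T$ and column set $S$. Set one coordinate of $\xi_k(w)$ outside $S$ equal to one and the other coordinates outside $S$ equal to zero. Find the coordinates in $S$ from the rows $T$ of the system $\nabla^2\mathcal L_k(w)\xi_k(w)=0$.

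This field is smooth near $w^*$, and $0\ne\xi_k(w^*)\in\operatorname{Ker}\nabla^2\mathcal L_k(w^*)$. Formulas (17) and (18) involve $w^*$ only through index sets, which we assume to be known.

**Theorem 4.** *Let $f,g_i\in C^\infty$, let the CRC hold at a local solution $x^*$ of problem (1), and let $\mu_0<\infty$.*

*(a) If each $t_k$ in (18) avoids a finite set depending on the preceding choices, then $w^*$ is a nondegenerate critical point of $\mathcal L_k$ for some $k\le\mu_0$. Method (5) with $G_k=\nabla\mathcal L_k$ converges locally to $w^*$ with estimate (6).*

*(b) Let $f$ and $g_i$ be polynomials of degree at most two, and let $G_1=\nabla\mathcal L_1$ be continued by a random 2-factor sequence (4) instead of (18). Then, with probability one, $G_k'(w^*)$ is a nonsingular symmetric matrix for some $k\le nm+n+3m+1$, and method (5) converges locally to $w^*$ with estimate (6).*

**Proof.** If $G_k=\nabla\mathcal L_k$, then (18) gives

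$$\nabla\mathcal L_{k+1}=G_k+t_k\big(\partial_{\xi_k}G_k+(\xi_k')^\top G_k\big).$$

Assertion (a) follows from Lemma 2 and Theorem 1 with $A=(\xi_k')^\top$.

In case (b), $\mathcal L_E$ has degree at most four, so its derivatives of order three and higher are affine. Its second derivatives are linear combinations of constants and the $2m+nm$ functions

$$\lambda_i^2,\qquad g_i,\qquad\lambda_i\,\partial g_i/\partial x_j. \tag{19}$$

Counting also $\mathcal L_E$ and its $n+m$ first derivatives, and passing to gradients, we obtain

$$\dim V(G_1)\le\dim V(\nabla\mathcal L_E)\le N+1+n+3m+nm .$$

By Lemma 2, $\mu(G_1)<\infty$. If $G_1'(w^*)$ is singular, Theorem 2(a) shows that at most $n+3m+nm$ further steps are needed. The matrices are symmetric because $G_k$ is the gradient of $(1+\partial_{h_k})\cdots(1+\partial_{h_1})\mathcal L_E$. ■

Two examples show the scope of Theorem 4.

**Example 1.** For $n\ge2$, consider the convex problem

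$$\min\ \tfrac12x_n^2\quad\text{subject to}\quad x_i^2-x_{i+1}\le0,\quad i=1,\dots,n-1 .$$

Its only solution is $x^*=0$. The CRC holds there, and $\lambda^*=0$. On $X_I$, the objective equals $\frac12x_1^{2^n}$. Thus the second-order sufficient condition fails, and $\mu_0=2^n-1$. Only $3(n-1)$ of the functions (19) are not affine, so the proof of Theorem 4(b) gives at most $5n-3$ transformations in all.

For $n=2$, the variable $x_1$ occurs in $\mathcal L_E$ only in a term of degree four. The first row of $G'(0)+G''(0)h$ is therefore zero for every $h$, and one transformation cannot suffice. With $h_1=(0,0,1)^\top$ and $h_2=(1,0,0)^\top$, the mapping $G_2$ is the gradient of

$$\tfrac12x_2^2+\big(\lambda+\tfrac12\lambda^2\big)(x_1^2+2x_1-x_2),$$

and

$$G_2'(0)=\begin{bmatrix}0&0&2\\0&1&-1\\2&-1&0\end{bmatrix},\qquad\det G_2'(0)=-4 .\qquad■$$

**Example 2.** Consider the problem of minimizing $\frac12x_3^2$ subject to $x_1^2+x_2^2-x_3\le0$. Again, $x^*=0$ is the only solution, and the CRC holds. The function $\mathcal L_1$ is the member with $a=0$ of the family

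$$\tfrac12x_3^2+v\,(x_1^2+x_2^2+2a_1x_1+2a_2x_2-x_3),\qquad v=\lambda+\tfrac12\lambda^2 .$$

Near the origin, its critical points satisfy $v=x_3=x_1^2+x_2^2$ and $vx_1=vx_2=0$. Hence the origin is isolated among the real critical points, but not among the complex ones.

For every $a$, the kernel of the Hessian at the origin consists of the vectors $(u_1,u_2,0,0)^\top$ with $a_1u_1+a_2u_2=0$. The transformation with such a vector replaces $a$ by $a+u$. Thus every 2-factor sequence for $\nabla\mathcal L_1$ remains degenerate, and finite multiplicity cannot be replaced by isolation among the real solutions. ■

For polynomial systems, Theorems 2 and 3 determine the worst-case number of steps when the degree is two. For solutions of finite multiplicity of systems of degree $d\ge3$, they place it between $N(d-1)$ and $\binom{N+d-1}{d-1}-1$. We do not know whether $N(d-1)$ steps always suffice.
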